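\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathds 1}
\newcommand{\bu}{\bm u}
\newcommand{\diff}{\,\mathrm d}

\title{Elementary consistency proofs for weighted partial copulas\\ and nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted partial copula test of Bianchi, Elgui and Portier rests on three
convergence rates: for the copula process, for the test statistic, and for
nearest neighbors estimates of the margins. This paper gives short,
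self-contained proofs of all three. Two observations are used: (i) estimating
the margins changes only a small fraction of the terms of the process, so that
its effect is bounded by the triangle inequality, and (ii) on the square-root
scale, one binomial inequality controls both the radius of the neighborhoods
and the stochastic error. Donsker theorems, $U$-processes and Talagrand's
inequality are not needed. The nearest neighbors bound holds for every norm and
for all numbers of neighbors at once. The rate of the statistic under the null
is proved for all square integrable weights. This condition is missing from the
original statement and is shown to be necessary.
\end{abstract}

\section{Introduction}

Consider two real responses $Y_1,Y_2$ and a covariate $X\in\R^d$. The
hypothesis $\mathcal H_0$ of conditional independence states that, for almost
every value $x$ of $X$ and all $y_1,y_2$,
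\[
\PP(Y_1\le y_1,\,Y_2\le y_2\mid X=x)
=\PP(Y_1\le y_1\mid X=x)\,\PP(Y_2\le y_2\mid X=x).
\]
\citet{bep20}, hereafter BEP, test $\mathcal H_0$ through a function $W$, the
\textit{weighted partial copula}, which vanishes exactly when $\mathcal H_0$
holds. From estimates of the conditional margins they build an estimate
$\hat W_n$ of $W$, and they reject when its squared $L_2$-norm $\hat T_n$ is
large.

Their main results are three theorems. If the margins are estimated uniformly
at rate $r_n$, then $\hat W_n$ converges uniformly at rate $n^{-1/2}+r_n$
(their Theorem~3). The statistic $\hat T_n$ is of order $n^{-1}+r_n^2$ under
$\mathcal H_0$ and stays away from zero otherwise (their Theorem~4). Finally,
the $k$-nearest neighbors margins achieve
$r_n=\sqrt{d\log(n)/k}+(k/n)^{1/d}$ (their Theorem~5). We prove the three
theorems without using any result of BEP.

For the first two, we compare $\hat W_n$ \textit{term by term} with the average
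$W_n$ that one would compute if the margins were known. All but a fraction
$O_\PP(n^{-1/2}+r_n)$ of the terms are identical. This removes the estimated
margins from both theorems at once. The rate of the statistic then follows from
the variance of a sample mean, and the uniform rate from a bound on empirical
frequencies of sets.

For the third, we show that the square root of the number of observations in a
set of the form ball\,$\times$\,half-line is always within $3\sqrt{d\log n}$ of
the square root of its expectation. Dividing two such counts gives the
stochastic error. Applying the same inequality to a ball with fewer than $k$
points gives the radius, and hence the bias.

\medskip\noindent\textbf{Related literature.}
Following \citet{gov15}, BEP enclose the estimated process between two shifted
copies of the process with known margins. For the uniform rate, they combine
this with an entropy bound of \citet{np87}, a uniform central limit theorem,
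permanence properties of Donsker classes and the Lipschitz property of copulas.
For the statistic, they control a degenerate $U$-process by an inequality of
\citet{major06}. For nearest neighbors, they use a relative
Vapnik--Chervonenkis (VC) inequality from \citet{cd10}, permanence properties
of VC classes, and Talagrand's inequality in the form of \citet{gg01}.
\citet{portier21} extends this last argument to VC classes of functions.
Theorem numbers and comparisons here refer to the preprint of BEP; we did not
have access to the proofs in the journal version \citep{bep23}.

The shortest earlier route to uniform nearest neighbors rates that we know of
was written for regression. It conditions on the covariates, counts the
possible sets of neighbors, applies an exponential inequality to each set, and
bounds the radius by a second concentration argument
\citep{xk18,jiang19,sk21,bps26}. For distribution functions, a discretization
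in $y$ would have to be added. Our proof uses only a discretization and one
binomial inequality. It needs no conditioning on the design, no combinatorics
of balls and no second concentration argument.

The individual tools are classical. The square-root form of the binomial tail
bound is due to \citet{okamoto59}. Bracketing on a grid is the
Glivenko--Cantelli argument, and grids are used for nearest neighbors by
\citet{zl20}, among others. Comparing the frequency of a label in a ball with
its conditional probability given the ball, for all balls at once, is the point
of view of \citet{bdfm19}, who rely on VC theory. Counting the ranks that lie
near a threshold is a familiar device for empirical copulas; see
\citet[Proposition~2.8]{sst17}. Fact~\ref{fact:vc} below is a case of the
standard VC bound. We prove it by the random extraction and chaining of
\citet{dudley78}, merged into one recursion; see \citet{cm20} for another
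elementary treatment. The Fourier argument showing that $W\neq0$ under the
alternative is that of BEP.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:def} recalls the test and states the comparison lemma.
Section~\ref{sec:results} contains the theorems. Complete proofs are in the
appendices.

\section{The weighted partial copula test}\label{sec:def}

\subsection{Set-up and definitions}

Suppose that $(X,Y_1,Y_2)$ has a Lebesgue density on $\R^{d+2}$. Write $f_X$
for the density of $X$, $S_X=\{f_X>0\}$, and $F_j(\cdot|x)$ for the
distribution function of $Y_j$ given $X=x$. The variables $U_j=F_j(Y_j|X)$ are
uniform on $[0,1]$. Their joint distribution function given $X=x$ is the
conditional copula $C(\cdot|x)$, which is continuous. The hypothesis
$\mathcal H_0$ holds if and only if, for almost every $x\in S_X$, we have
$C(\bu|x)=u_1u_2$ for all $\bu=(u_1,u_2)\in[0,1]^2$.

For a measurable weight $w:\R^d\to\R$, put $\|w\|_\infty=\sup|w|$,
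$\|w\|_2^2=\int w^2$, and
\begin{align*}
W(\bu,t)&=\E\big[(C(\bu|X)-u_1u_2)\,w(t-X)\big]\\
&=\E\big[(\ind_{\{U_1\le u_1,\,U_2\le u_2\}}-u_1u_2)\,w(t-X)\big].
\end{align*}
This is defined for every $t\in\R^d$ if $w$ is bounded, and for almost every
$t$ if $w$ is integrable or square integrable. Under $\mathcal H_0$ we have
$W=0$.

\subsection{The test statistic}

We observe $n$ independent copies $(X_i,Y_{i1},Y_{i2})$ of $(X,Y_1,Y_2)$. Let
$\hat F_{n,j}$ be any estimate of $F_j$, possibly computed from the same
sample, and set
\[
U_{ij}=F_j(Y_{ij}|X_i),\qquad \hat U_{ij}=\hat F_{n,j}(Y_{ij}|X_i).
\]
Let $\hat R_{ij}$ be the rank of $\hat U_{ij}$ among
$\hat U_{1j},\dots,\hat U_{nj}$. Ties may be treated in any way: we only ask
that $\hat R_{ij}$ be an integer with
\begin{equation}\label{eq:ranks}
\#\{l:\hat U_{lj}<\hat U_{ij}\}<\hat R_{ij}\le\#\{l:\hat U_{lj}\le\hat U_{ij}\}.
\end{equation}
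With $\hat V_{ij}=(\hat R_{ij}-1)/n$, the empirical weighted partial copula and
the test statistic are
\[
\hat W_n(\bu,t)=\frac1n\sum_{i=1}^n
\big(\ind_{\{\hat V_{i1}<u_1,\,\hat V_{i2}<u_2\}}-u_1u_2\big)\,w(t-X_i),
\qquad
\hat T_n=\|\hat W_n\|_{L_2}^2,
\]
where $L_2$ refers to the Lebesgue measure on $[0,1]^2\times\R^d$.

\begin{remark}
BEP give two formulas for $\hat W_n$, one with empirical quantiles and one with
ranks. They correspond to the smallest and the largest choice in
\eqref{eq:ranks}, so both are covered. They can differ when there are ties, as
happens with nearest neighbors margins.
\end{remark}

\subsection{Comparison with known margins}

Define
\[
W_n(\bu,t)=\frac1n\sum_{i=1}^n
\big(\ind_{\{U_{i1}\le u_1,\,U_{i2}\le u_2\}}-u_1u_2\big)\,w(t-X_i).
\]
This is an average of independent variables with mean $W(\bu,t)$. Its distance
to $\hat W_n$ is governed by the two numbers
\[
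\Delta_n=\max_{i,j}|\hat U_{ij}-U_{ij}|,\qquad
D_n=\max_{j=1,2}\,\sup_{u\in[0,1]}
\Big|\frac1n\sum_{i=1}^n\ind_{\{U_{ij}\le u\}}-u\Big|.
\]
The following lemma is deterministic. It is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:swap}
Let $p\in\{2,\infty\}$ and $\|w\|_p<\infty$. For every $\bu\in[0,1]^2$,
\[
\|\hat W_n(\bu,\cdot)-W_n(\bu,\cdot)\|_p\le 8\,(\Delta_n+D_n)\,\|w\|_p .
\]
\end{lemma}

\section{Main results}\label{sec:results}

\subsection{Consistency of the process and of the test statistic}

Let $(r_n)$ be a positive sequence. The only requirement on the estimated
margins is the uniform consistency condition of BEP.

\begin{enumerate}
\item[(UC)] For $j=1,2$,\quad
$\sup_{x\in S_X,\,y\in\R}|\hat F_{n,j}(y|x)-F_j(y|x)|=O_\PP(r_n)$.
\end{enumerate}

We use it only through its consequence $\Delta_n=O_\PP(r_n)$. The first result
is Theorem~3 of BEP.

\begin{theorem}\label{th:process}
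Let $w=\tilde w(\|\cdot\|)$, with $\|\cdot\|$ the Euclidean norm and
$\tilde w:[0,\infty)\to\R$ of bounded variation. Under (UC),
\[
\sup_{\bu\in[0,1]^2,\,t\in\R^d}|\hat W_n(\bu,t)-W(\bu,t)|
=O_\PP(n^{-1/2}+r_n).
\]
\end{theorem}

The second is Theorem~4 of BEP, with the correction explained in
Remark~\ref{rk:L2}.

\begin{theorem}\label{th:stat}
Suppose that (UC) holds.
\begin{enumerate}
\item[(i)] If $\|w\|_2<\infty$, then
$\|\hat W_n-W\|_{L_2}=O_\PP(n^{-1/2}+r_n)$. In particular,
$\hat T_n=O_\PP(n^{-1}+r_n^2)$ under $\mathcal H_0$.
\item[(ii)] Let $w$ be integrable, with a Fourier transform that vanishes only
on a null set, and let $r_n\to0$. If $\mathcal H_0$ fails, then
$\PP(\hat T_n>\epsilon)\to1$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk:L2}
BEP state both conclusions on $\hat T_n$ for the weights in (ii), with
$r_n\to0$ left implicit. Their proof also uses that $w$ is bounded, and hence
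square integrable. Some such condition is needed under the null: if
$\|w\|_2=\infty$ and the true margins are used, then $\hat T_n=\infty$ almost
surely (Appendix~\ref{app:stat}). An example is
$w(t)=t^{-1/2}e^{-t}\ind_{\{t>0\}}$, which is integrable and has Fourier
transform $\sqrt\pi\,(1+\mathrm i\xi)^{-1/2}\ne0$. Thus (i) covers every weight
for which the statement is true.
\end{remark}

\subsection{Uniform consistency of nearest neighbors margins}\label{sec:nn}

In this subsection $(X_i,Y_i)_{i\ge1}$ are independent copies of a pair
$(X,Y)\in\R^d\times\R$, and $F(\cdot|x)$ is the distribution function of $Y$
given $X=x$. The law of $Y$ may have atoms. Let $\|\cdot\|$ be any norm on
$\R^d$, with closed balls $B(x,\tau)$. Let $\hat\tau_k(x)$ be the smallest
$\tau\ge0$ for which $B(x,\tau)$ contains at least $k$ of $X_1,\dots,X_n$, and
put
\[
\hat F^{(NN)}_{n,k}(y|x)=
\frac{\#\{i\le n: X_i\in B(x,\hat\tau_k(x)),\ Y_i\le y\}}
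     {\#\{i\le n: X_i\in B(x,\hat\tau_k(x))\}} .
\]
The assumptions are those of BEP.

\begin{enumerate}
\item[(B)] $S_X=[0,1]^d$, the density $f_X$ is bounded, and $f_X\ge b>0$ on
$S_X$.
\item[(L)] $|F(y|x)-F(y|x')|\le L\|x-x'\|$ for all $x,x'\in S_X$ and $y\in\R$.
\end{enumerate}

\begin{theorem}\label{th:nn}
Suppose that (B) and (L) hold, and let $R$ be the diameter of $S_X$ for
$\|\cdot\|$. Almost surely, for all large $n$ and simultaneously for all
$k\in\{1,\dots,n\}$,
\[
\sup_{x\in S_X,\,y\in\R}|\hat F^{(NN)}_{n,k}(y|x)-F(y|x)|
\le 12\sqrt{\frac{d\log n}{k}}+LR\Big(\frac{4k}{bn}\Big)^{1/d}.
\]
\end{theorem}

\begin{remark}
Taking $k=k_n$ gives Theorem~5 of BEP. Since the bound holds for all $k$ at
once, $k$ may also be selected from the data, for instance by cross-validation
over a range $k_n^-\le k\le k_n^+$. Then (UC) holds with
$r_n=\sqrt{\log(n)/k_n^-}+(k_n^+/n)^{1/d}$.
\end{remark}

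\begin{remark}
The proof uses only the volumes of balls, which is why the norm is arbitrary.
Arguments based on the VC dimension of balls do not reach this generality.
Translates of a convex body in $\R^3$ can have infinite VC dimension
\citep{nt10}; see \citet{bhusal26} for the case of norms.
\end{remark}

\section*{Conclusion}

The three consistency theorems for the weighted partial copula test have been
proved from first principles. The rate of the statistic needs a count of ranks
and a variance. The nearest neighbors rate needs a binomial inequality and a
grid. One chaining argument remains, for the supremum in
Theorem~\ref{th:process}, and it takes place on a finite set of binary vectors.

\appendix

\section{Proof of Lemma~\ref{lem:swap}}\label{app:lemma}

Fix $j$. The proportion of $U_{1j},\dots,U_{nj}$ lying in a half-line is within
$D_n$ of its probability under the uniform law. For an interval, it is within
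$2D_n$. Since $|\hat U_{lj}-U_{lj}|\le\Delta_n$ for every $l$,
\eqref{eq:ranks} gives
\[
\frac1n\#\{l:U_{lj}<U_{ij}-2\Delta_n\}\le\hat V_{ij}
\le\frac1n\#\{l:U_{lj}\le U_{ij}+2\Delta_n\},
\]
and therefore $|\hat V_{ij}-U_{ij}|\le2\Delta_n+D_n$.

If $\ind_{\{\hat V_{ij}<u_j\}}\ne\ind_{\{U_{ij}\le u_j\}}$, then $u_j$ lies
between $U_{ij}$ and $\hat V_{ij}$, so that $|U_{ij}-u_j|\le2\Delta_n+D_n$. The
proportion of such indices $i$ is at most
\[
2(2\Delta_n+D_n)+2D_n=4(\Delta_n+D_n).
\]
Taking both values of $j$ into account,
$n\{\hat W_n(\bu,\cdot)-W_n(\bu,\cdot)\}$ is a sum of at most
$8n(\Delta_n+D_n)$ functions $\pm w(\cdot-X_i)$. Each of them has norm
$\|w\|_p$. \qed

\section{Proof of Theorem~\ref{th:process}}\label{app:process}

\paragraph{Notation.}
Let $P$ be the law of $(X,U_1,U_2)$, and let $P_n$ be the empirical measure of
the points $Z_i=(X_i,U_{i1},U_{i2})$. Let $\mathcal A$ be the class of sets
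$B\times[0,u_1]\times[0,u_2]$, where $\bu\in[0,1]^2$ and $B$ is an open or
closed Euclidean ball, the empty set, or $\R^d$. Put
\[
\Gamma_n=\sup_{A\in\mathcal A}|P_n(A)-P(A)|.
\]
The supremum may be restricted to rational parameters, so it is measurable.
Taking $B=\R^d$ shows that $D_n\le\Gamma_n$.

\paragraph{Preliminary result.}
The next bound is standard. We include a proof to keep the argument
self-contained.

\begin{fact}\label{fact:vc}
$\E\Gamma_n=O(n^{-1/2})$.
\end{fact}

\begin{proof}
\textit{Counting.} Any $m$ hyperplanes cut $\R^q$ into at most $(m+1)^q$ open
regions. This follows by induction, as the last hyperplane adds at most
$m^{q-1}$ regions to at most $m^q$. Given $x_1,\dots,x_m\in\R^d$, the points
that lie in $B$ are those with $\|x_i\|^2-2\langle x_i,t\rangle+s<0$, for some
$(t,s)\in\R^{d+1}$ at which none of these $m$ affine functions vanishes. So the
sets $B$ pick out at most $(m+1)^{d+1}$ subsets. Each $u_j$ contributes a
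factor $m+1$. Hence $\mathcal A$ picks out at most $(m+1)^{d+3}\le m^v$ subsets
of any $m\ge2$ points, where $v=2d+6$.

\textit{Random signs.} Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and
independent of the data. By Jensen's inequality, replacing $P$ with the
empirical measure of an independent sample $(Z_i')$ can only increase
$\E\Gamma_n$. Exchanging $Z_i$ and $Z_i'$ whenever $\varepsilon_i=-1$, and
using the triangle inequality, we get
\begin{equation}\label{eq:sym}
\E\Gamma_n\le\frac2n\,\E\max_{a\in\mathcal V}|\langle\varepsilon,a\rangle|,
\qquad
\mathcal V=\{(\ind_A(Z_i))_{i\le n}:A\in\mathcal A\}\subset\{0,1\}^n.
\end{equation}
Now fix the data, and write
$M(K)=\E_\varepsilon\max_{a\in K}|\langle\varepsilon,a\rangle|$. Suppose that
$K$ consists of at most $N$ vectors of Euclidean norm at most $\rho$, with
$N\ge2$. Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
$e^{\lambda M(K)}\le2Ne^{\lambda^2\rho^2/2}$ for all $\lambda>0$. Optimizing in
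$\lambda$,
\begin{equation}\label{eq:max}
M(K)\le\rho\sqrt{2\log(2N)}\le2\rho\sqrt{\log N}.
\end{equation}

\textit{Recursion.} For $m\ge2$, let $\phi(m)$ be the largest value of $M(K)$
over nonempty $K\subset\mathcal V$ with $|K|\le m^v$. Put $N=(2m)^v$ and
$\rho^2=2n\log(N)/m$, and take $K\subset\mathcal V$ with $|K|\le N$. Draw $m$
coordinates uniformly and independently. Two vectors that differ in more than
$\rho^2$ places agree on all the drawn coordinates with probability at most
$e^{-m\rho^2/n}=N^{-2}$. There are fewer than $N^2$ pairs in $K$, so some draw
separates all such pairs.

For each pattern that $K$ shows on these coordinates, keep one vector of $K$.
By the counting step, at most $m^v$ vectors are kept. Every $a\in K$ is within
Euclidean distance $\rho$ of the kept vector with the same pattern. Applying
\eqref{eq:max} to the differences, of which there are at most $N$, we obtain
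\[
\phi(2m)\le\phi(m)+2\rho\sqrt{\log N}\le\phi(m)+3v\log(2m)\sqrt{n/m}.
\]
By \eqref{eq:max} we also have $\phi(2)\le2\sqrt{nv\log2}$. Summing over
$m=2,4,8,\dots$ gives $M(\mathcal V)\le cv\sqrt n$ for an absolute constant
$c$. The result follows from \eqref{eq:sym}.
\end{proof}

\paragraph{End of the proof.}
Both $\hat W_n$ and $W$ are linear in $w$. By the Jordan decomposition, we may
therefore assume that $\tilde w$ is nonincreasing with values in $[0,1]$. Then
\[
w(t-x)=\int_0^1\ind_{B_{t,s}}(x)\diff s,\qquad
B_{t,s}=\{x:\tilde w(\|t-x\|)>s\},
\]
and each $B_{t,s}$ is a ball, the empty set or $\R^d$. Hence
$W_n(\bu,t)-W(\bu,t)$ equals
\[
\int_0^1\Big\{(P_n-P)\big(B_{t,s}\times[0,u_1]\times[0,u_2]\big)
-u_1u_2\,(P_n-P)\big(B_{t,s}\times[0,1]^2\big)\Big\}\diff s,
\]
which is at most $2\Gamma_n$ in absolute value. By Lemma~\ref{lem:swap} with
$p=\infty$,
\[
\sup_{\bu,t}|\hat W_n(\bu,t)-W(\bu,t)|\le8\Delta_n+10\,\Gamma_n .
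\]
The right-hand side is $O_\PP(r_n+n^{-1/2})$ by (UC) and Fact~\ref{fact:vc}.
\qed

\section{Proof of Theorem~\ref{th:stat}}\label{app:stat}

\paragraph{Proof of (i).}
The variance of $W_n(\bu,t)$ is at most $n^{-1}\E[w(t-X)^2]$. Integrating over
$(\bu,t)$ gives
\[
\E\|W_n-W\|_{L_2}^2\le\|w\|_2^2/n .
\]
Moreover $D_n=O_\PP(n^{-1/2})$, by Kolmogorov's theorem on the empirical
distribution function or by Fact~\ref{fact:vc}. Lemma~\ref{lem:swap} with $p=2$
yields
\[
\|\hat W_n-W\|_{L_2}\le8(\Delta_n+D_n)\|w\|_2+\|W_n-W\|_{L_2}
=O_\PP(r_n+n^{-1/2}).
\]
Under $\mathcal H_0$, the left-hand side is $\hat T_n^{1/2}$. \qed

\paragraph{Proof of (ii).}
Let $\varphi$ be the standard Gaussian density. The convolution
$w\star\varphi$ is integrable and bounded, and its Fourier transform vanishes
only on a null set. Replacing $w$ with $w\star\varphi$ convolves
$\hat W_n(\bu,\cdot)$ with $\varphi$, which cannot increase $\hat T_n$ by
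Jensen's inequality. So we may assume that $\|w\|_2<\infty$. By (i),
$\hat T_n\to\|W\|_{L_2}^2$ in probability, and it remains to show that this
limit is positive.

We have $W(\bu,\cdot)=g_{\bu}\star w$, where
$g_{\bu}(x)=(C(\bu|x)-u_1u_2)f_X(x)$ is integrable. Suppose that
$\|W\|_{L_2}=0$. For almost every $\bu$, the product of the Fourier transforms
of $g_{\bu}$ and $w$ is then zero, and so $g_{\bu}=0$ almost everywhere. By
Fubini's theorem, for almost every $x\in S_X$ the identity $C(\bu|x)=u_1u_2$
holds for almost every $\bu$, and hence for every $\bu$ by continuity. This is
$\mathcal H_0$, a contradiction. \qed

\paragraph{Proof of the claim in Remark~\ref{rk:L2}.}
Take $\hat F_{n,j}=F_j$. Almost surely there are no ties, so
$(\hat V_{ij})_{i\le n}$ is a permutation of $0,1/n,\dots,1-1/n$. We check that
the functions $h_i(\bu)=\ind_{\{\hat V_{i1}<u_1,\,\hat V_{i2}<u_2\}}-u_1u_2$
are linearly independent in $L_2([0,1]^2)$. Suppose that $\sum_ic_ih_i=0$.
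Taking $u_1,u_2>1-1/n$ gives $\sum_ic_i=0$. Taking only $u_2>1-1/n$ then gives
$\sum_ic_i\ind_{\{\hat V_{i1}<u_1\}}=0$ for almost every $u_1$, so all the
$c_i$ vanish. The Gram matrix of the $h_i$ thus has a smallest eigenvalue
$\lambda>0$, and
\[
\hat T_n\ge\frac{\lambda}{n^2}\int\sum_{i=1}^nw(t-X_i)^2\diff t
=\frac\lambda n\,\|w\|_2^2 .
\]
This is infinite when $\|w\|_2=\infty$. \qed

\section{Proof of Theorem~\ref{th:nn}}\label{app:nn}

\paragraph{Notation.}
For $A\subset\R^d\times\R$, let $N(A)=\#\{i\le n:(X_i,Y_i)\in A\}$ and
$\mu(A)=n\,\PP((X,Y)\in A)$. Put $s_n=3\sqrt{d\log n}$. A ball of negative
radius is empty, and $(-\infty,y]$ means $\R$ when $y=+\infty$.

\paragraph{Preliminary results.}

\begin{fact}[\citealp{okamoto59}]\label{fact:binomial}
If $N$ is binomial with mean $\mu$, then
$\PP(|\sqrt N-\sqrt\mu|>s)\le2e^{-s^2}$ for all $s>0$.
\end{fact}

\begin{proof}
We may assume that $\mu>0$. Let $a=\sqrt\mu+s$ for the upper tail, and
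$a=\sqrt\mu-s$ for the lower tail, which is empty unless $a>0$. With
$z=a/\sqrt\mu$, the tail event implies $z^N\ge z^{a^2}$ in both cases. We have
$\E z^N\le e^{\mu(z-1)}$ and $\log z\ge1-1/z$. By Markov's inequality, the tail
has probability at most
\[
\exp\{\mu(z-1)-a^2(1-1/z)\}=\exp\{-(a-\sqrt\mu)^2\}=e^{-s^2}.\qedhere
\]
\end{proof}

\begin{fact}\label{fact:sqrt}
Under (B), almost surely, for all large $n$,
\begin{equation}\label{eq:sqrt}
\big|\sqrt{N(A)}-\sqrt{\mu(A)}\big|\le s_n
\end{equation}
for all $A=B(x,\tau)\times(-\infty,y]$ with $x\in S_X$, $0\le\tau\le R$ and
$y\in\R\cup\{+\infty\}$.
\end{fact}

\begin{proof}
Put $\eta=R/n^2$. For $0<l<n$, let $q_l$ be the quantile of order $l/n$ of $Y$,
and set $q_0=-\infty$, $q_n=+\infty$. Given $A$, choose
$x'\in\{0,1/n^2,\dots,1\}^d$ with $\|x-x'\|\le\eta$. Let
$j=\lfloor\tau/\eta\rfloor$, and let $l$ be the largest index below $n$ with
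$q_l\le y$. Then $A^-\subset A\subset A^+$, where
\[
A^-=B(x',(j-1)\eta)\times(-\infty,q_l],\qquad
A^+=B(x',(j+2)\eta)\times(-\infty,q_{l+1}).
\]
The two radii are at most $3R$ and differ by $3\eta$. As $f_X$ is bounded, $X$
falls between the two balls with probability $O(n^{-2})$, uniformly in $A$.
Also $\PP(q_l<Y<q_{l+1})\le1/n$. Hence $\mu(A^+)-\mu(A^-)\le2$ for large $n$.

The sets $A^\pm$ range over a deterministic family of at most
$2n(n^2+1)^{d+1}$ sets. Take $s=\sqrt{(2d+5)\log n}$. By
Fact~\ref{fact:binomial}, all these sets satisfy $|\sqrt N-\sqrt\mu|\le s$,
except on an event of probability $O(n^{-2})$. By the Borel--Cantelli lemma,
this holds almost surely for all large $n$. In that case
\begin{align*}
\sqrt{N(A)}&\le\sqrt{N(A^+)}\le\sqrt{\mu(A^+)}+s\le\sqrt{\mu(A)}+\sqrt2+s,\\
\sqrt{N(A)}&\ge\sqrt{N(A^-)}\ge\sqrt{\mu(A^-)}-s\ge\sqrt{\mu(A)}-\sqrt2-s.
\end{align*}
Finally, $s+\sqrt2\le s_n$ for large $n$, because $2d+5<9d$.
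\end{proof}

\paragraph{End of the proof.}
Suppose that \eqref{eq:sqrt} holds and that all the $X_i$ lie in $S_X$. Fix
$k$, $x$ and $y$. We may assume that $\sqrt k>s_n$, since otherwise the claimed
bound exceeds $1$. Write $\hat\tau=\hat\tau_k(x)\le R$ and $B=B(x,\hat\tau)$.
Let $N_0,\mu_0$ be the values of $N,\mu$ at $B\times\R$, and let $N_1,\mu_1$ be
their values at $B\times(-\infty,y]$. We have $N_0\ge k$, so $\mu_0>0$ by
\eqref{eq:sqrt}. Set
\[
\hat p=\frac{N_1}{N_0}=\hat F^{(NN)}_{n,k}(y|x),\qquad
p=\frac{\mu_1}{\mu_0}=\frac{\int_BF(y|z)f_X(z)\diff z}{\int_Bf_X(z)\diff z}.
\]
By \eqref{eq:sqrt},
\[
\sqrt{N_0}\,\big|\sqrt{\hat p}-\sqrt p\big|
\le\big|\sqrt{N_1}-\sqrt{\mu_1}\big|+\sqrt p\,\big|\sqrt{\mu_0}-\sqrt{N_0}\big|
\le2s_n ,
\]
so that $|\hat p-p|\le2|\sqrt{\hat p}-\sqrt p|\le4s_n/\sqrt k$. By (L), we also
have $|p-F(y|x)|\le L\hat\tau$.

It remains to bound $\hat\tau$. For $0\le\tau<\hat\tau$, the ball $B(x,\tau)$
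holds fewer than $k$ observations. It contains $x+(\tau/R)(S_X-x)$, which has
volume $(\tau/R)^d$ and lies in $S_X$ by convexity. Using \eqref{eq:sqrt} once
more,
\[
nb\,(\tau/R)^d\le\mu\big(B(x,\tau)\times\R\big)\le(\sqrt k+s_n)^2\le4k .
\]
Hence $\hat\tau\le R\,(4k/(bn))^{1/d}$, and
\[
|\hat p-F(y|x)|\le\frac{4s_n}{\sqrt k}+LR\Big(\frac{4k}{bn}\Big)^{1/d},
\]
which is the stated bound. \qed

\end{document}
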